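# Fair Attribution without Firing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the fair attribution model of Balkanski and Singer, a buyer selects a set of sellers and divides her budget in proportion to their Shapley values, and every share must cover the seller's cost. We ask what this requirement costs when $n$ sellers arrive in uniformly random order and every decision is final. For monotone submodular utilities, fairness alone loses a constant factor, and so does online arrival alone. We show that together they lose a factor of $\Theta(\sqrt{\log n/\log\log n})$, and of $\Theta(\log^* n)$ when all costs are equal. Our mechanisms are randomized, know $n$, and pay exact Shapley shares. We do not restrict running time. Both lower bounds hold for weighted coverage functions in large markets. The first holds even if the utility function is known in advance and the costs are drawn independently from known distributions.

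## 1 Introduction

Consider a buyer who assembles a data set from many sellers. She announces a budget and promises to divide it among the sellers she hires according to their contributions. Balkanski and Singer [6] formalized this promise using Shapley values. They proved that for submodular utilities the buyer can keep it, cover every cost, and still obtain a third of the value she could buy by paying sellers at cost.

Their mechanism, SIEVE, starts from an optimal team and dismisses sellers until those who remain can be paid fairly. They also show that the natural greedy mechanism, which only adds sellers, can lose a factor of $\Omega(\sqrt n)$. This contrast could be a defect of one algorithm. It could also mean that fairness needs the option of going back on a decision. A buyer who must answer each seller on the spot has no such option, which leads to our question:

*What is the price of fairness for a buyer who cannot fire?*

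### 1.1 Fair online mechanisms

We use the secretary model. Agents arrive in random order, and each is hired or rejected on arrival. At the end, the budget is divided in proportion to the Shapley values in the hired set, and every hired agent must receive at least her cost.

**Example: dilution.** The difficulty is that an agent's Shapley value falls when others are hired. Here is a simplified form of the example in [6]. The budget is $1$, every cost is $1/n$, and the utility is the number of items covered. Agent $a$ covers one item. Each of the other $n-1$ agents covers this item and one of her own. These $n-1$ agents can be paid fairly and have value $n$. But if $a$ is hired together with $k$ of them, her payment is $1/(k+1)^2$. Hiring $a$ therefore limits the buyer to value $\sqrt n$.

In random order, a sample of the agents would expose this trap. However, a sample occasionally misleads, and a single misjudged hire can obstruct many later ones. We determine how much this costs.

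### 1.2 Main results

**Theorem 1.** *For monotone submodular utilities and a known number $n$ of agents arriving in random order, there is a randomized fair online mechanism with competitive ratio $O(\sqrt{\log n/\log\log n})$. Every fair online mechanism has competitive ratio $\Omega(\sqrt{\log n/\log\log n})$, even for weighted coverage functions.*

The benchmark is the optimal unfair offline solution. By [6], the same bounds hold against the optimal fair offline solution. The results concern information rather than computation, and we do not claim polynomial running time.

The ratio arises as follows. A buyer who gives up a factor $\kappa$ in value can let every Shapley value be diluted by a factor $\kappa$. A sample fails to predict such dilution with probability about $\kappa^{-\kappa}$. She can therefore hire, at the same time, agents whose values are within a factor $\kappa^\kappa$ of each other. She can also afford to divide time into $\kappa$ slots and hire from one such range in each, larger values first. This handles all relevant values once $\kappa^{\kappa^2}\ge n$.

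**Special cases and extensions.** Offline, large markets and uniform costs have the same effect: each improves the ratio from three to two [6]. Online they differ. Large markets leave the order of growth unchanged, whereas uniform costs reduce it to $\Theta(\log^* n)$. We also show that the lower bound of Theorem 1 holds when only the costs are uncertain.

### 1.3 Paper organization

Section 2 defines the model, and Section 3 proves two facts about dilution. Section 4 presents the mechanism and proves Theorem 1. Section 5 treats large markets and uniform costs, and Section 6 treats known utility functions. Section 7 lists open questions.

### 1.4 Related work

The model and the idea of sieving are due to Balkanski and Singer [6]. Anagnostides et al. [2] study the same payments when agents decide for themselves whether to participate. Online cooperative games [12, 3] concern how to share value among arriving players, whereas we fix the sharing rule and choose the players. Dütting et al. [9] study irrevocable hiring in contract design, where the principal sets the payments. Like them, we cap the value of the hired set. We know of no earlier bounds for Shapley-fair procurement in random order.

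Without fairness, the submodular secretary problem with a budget has a constant competitive ratio [7]. This remains so if the mechanism must be truthful [5]; see [8] for recent work. Our lower bounds thus show that online, fairness is more expensive than truthfulness.

The sets that can be paid fairly form a downward-closed family. Polylogarithmic ratios are known for arbitrary downward-closed families [17]; see [18, 20] for the current bounds. At that level of generality no ratio better than $\Omega(\log n/\log\log n)$ is possible [4], so our upper bounds cannot follow from such results.

We borrow several techniques. Reversible updates that keep a reference set uniformly distributed are the key idea in Singla's proof of the matroid secretary conjecture [19]; see also [1]. We run a separate process of this kind for each candidate and use a property of Shapley values to bound how often it rejects. The analysis of greedy on a sample follows [14, 11]. The averaging argument in Lemma 2 and Theorem 6 is the one Hoeffding used for U-statistics [13]. Making large decisions before small ones is a theme of [18].

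## 2 Preliminaries

**Setup.** There is a set $N$ of $n$ agents. The budget is normalized to $1$, and agent $i$ has cost $c_i\in[0,1]$. The utility $f:2^N\to\mathbb R_{\ge0}$ is monotone and submodular, with $f(\emptyset)=0$. We write $f_T(S)=f(S\cup T)-f(T)$, use $S+i$ and $S-i$ for adding and removing an agent, and put $x(S)=\sum_{i\in S}x_i$ for a vector $x$. Let
$$\mathrm{OPT}(A)=\max\{f(S):S\subseteq A,\ c(S)\le1\},$$
and assume that $\mathrm{OPT}=\mathrm{OPT}(N)$ is positive.

**Submodularity.** A *$t$-sample* $A[t]$ contains each member of $A$ independently with probability $t$. Let $g$ be monotone submodular with $g(\emptyset)=0$. Order $A$ arbitrarily, and let $a_j$ be the marginal contribution of $j$ to her predecessors. These *prefix marginals* satisfy $g_{A-j}(j)\le a_j\le g(j)$, $a(A)=g(A)$, and $a(T)\le g(T)$ for $T\subseteq A$. Hence
$$\mathbb E\,g(A[t])\ge t\,g(A)\qquad\text{and}\qquad\sum_{j\in A}g_{A-j}(j)\le g(A).\tag{1}$$
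For $G\subseteq N$ and $V>0$, the function $g=\min\{f_G,V\}$ is monotone submodular and satisfies $g_T(i)\le f_T(i)$.

**Shapley fairness.** The Shapley value $\phi_i(S)$ is the expected prefix marginal of $i$ under $f$ in a random order of $S$. Equivalently [16],
$$\phi_i(S)=\int_0^1\mathbb E\,f_{(S-i)[t]}(i)\,dt.\tag{2}$$
These values sum to $f(S)$, and by (2), $\phi_i(S)$ does not increase as $S$ grows. Agent $i\in S$ is paid $\phi_i(S)/f(S)$, so we call $S$ *feasible* if
$$\phi_i(S)\ge c_if(S)\quad\text{for all }i\in S.$$
Our mechanisms never hire an agent with $f(i)=0$, so their payments are well defined.

**Online mechanisms.** A mechanism knows $n$. Agents arrive in uniformly random order. The mechanism sees the costs of the agents who have arrived and can evaluate $f$ on any set of them. It is *fair* if its hired set $S$ is always feasible, and *$\alpha$-competitive* if $\alpha\,\mathbb Ef(S)\ge\mathrm{OPT}$. Our lower bounds also apply to mechanisms that may return an infeasible set and then receive value zero.

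**Samples and pools.** We assume that agents arrive at independent uniform times in $[0,1]$. The mechanism can simulate this by sorting $n$ uniform numbers. To *draw a sample at rate $r$* is to reject everyone who arrives in the next $r$ fraction of the remaining time. Given the past, this yields an $r$-sample of the agents still to come.

A *pool* is a set of agents still to come that is determined by the past and by coin tosses, and whose membership can be tested when an agent arrives. We describe operations as if they were applied to a whole pool at once. They are actually carried out for each agent on her arrival. Ties are broken by a fixed order independent of the arrival times, for example by random tags.

## 3 Dilution of Shapley values

The first lemma bounds the total influence of the other agents on a Shapley value.

**Lemma 1.** *For $i\in S$, we have $\sum_{j\in S-i}\big(\phi_i(S-j)-\phi_i(S)\big)\le\phi_i(S)$.*

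*Proof.* The balanced contributions identity [15] states that $\phi_i(S-j)-\phi_i(S)=\phi_j(S-i)-\phi_j(S)$. Summing the right side over $j\in S-i$ gives $f(S-i)-f(S)+\phi_i(S)\le\phi_i(S)$. ∎

The second lemma says that an agent is unlikely both to pass a test against one sample and to be heavily diluted by another.

**Lemma 2.** *Let $A\subseteq N-i$, $y\ge0$ and $0<p\le1/2$. Let $D,m,T$ be positive integers with $T\ge2D$, and let $2pm/T\le r\le1$. Then*
$$\Pr\big[f_{A[r]}(i)\ge y\big]\cdot\Pr\Big[\phi_i(A[p]+i)<\frac y{2T}\Big]\le\Big(\frac{2D}m\Big)^D.$$

*Proof.* Say that a set $R$ *spoils* $i$ if $f_R(i)<y$. Supersets of spoiling sets are spoiling. Define $q$ by $(1-q)^T=1-p$, so that $p/T\le q\le2p/T$. Let $\pi$ be the probability that $A[q]$ spoils $i$.

The union of $m$ independent $q$-samples has rate at most $r$. The first factor is therefore at most $(1-\pi)^m\le e^{-\pi m}$.

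For the second factor, generate $W=A[p]$ as the union of $T$ independent $q$-samples, and let $J$ count those that spoil $i$. Given $W$, each of them is a $(q/p)$-sample of $W$. Thus $u(W)=\mathbb E[J\mid W]/T$ is the probability that $W[q/p]$ spoils $i$. If $u(W)\le1/2$, the integrand in (2) is at least $y/2$ on $[0,1/T]$, and so $\phi_i(W+i)\ge y/(2T)$.

If $\pi=0$, the second factor is therefore zero. Otherwise, Jensen's inequality gives
$$\mathbb E\,\pi^{-Tu(W)}\le\mathbb E\,\pi^{-J}=(2-\pi)^T\le2^T.$$
By Markov's inequality, $\Pr[u(W)>1/2]\le\min\{1,(4\pi)^{T/2}\}\le(4\pi)^D$. Finally, $e^{-\pi m}(4\pi)^D\le(4D/(em))^D\le(2D/m)^D$. ∎

## 4 Fair hiring

### 4.1 The GUARD mechanism

Both upper bounds use a procedure that we call GUARD. It has two stages. The first imitates SIEVE using samples. It certifies agents with large marginal contributions and thins out the others, until all who remain are certified.

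Some certificates will be misleading. In the second stage, each candidate therefore gets a *guard*, which can veto later candidates to protect her Shapley value. The guard uses rejected agents as stand-ins for the future and gradually replaces them with real arrivals.

---

**ALGORITHM 1: GUARD**

**Input:** a pool $C$, a number $V>0$, positive integers $D$ and $K$ with $8\mid K$, and for each $i\in C$ a slot $\ell(i)\in\{1,\dots,K\}$ that is determined by the past and computable on her arrival. Put $b_i=c_iV/K$.

**Stage 1.** Let $C_1=C$, with all agents uncertified. For $k=1,2,\dots$:

1. Draw a sample at rate $r_k=2^{-k-3}$, and let $R_k$ be its intersection with $C_k$.
2. For each uncertified $i\in C_k\setminus R_k$, certify $i$ if $f_{R_k}(i)\ge2^{k+2}Db_i$. Otherwise discard her with probability $3/4$, independently.
3. Let $C_{k+1}$ be $C_k\setminus R_k$ without the discarded agents.

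Let $C'=\bigcap_kC_k$.

**Stage 2.** Split the remaining time into two equal halves and rescale each to $[0,1)$. An agent's *phase* is her rescaled arrival time. An agent $i\in C'$ is *on duty* if her phase lies in $[(\ell(i)-1)/K,\ \ell(i)/K)$. Let $Y$ and $Z$ be the on-duty agents of the first and second half.

When $i\in Z$ arrives, start her guard:

1. Draw $\theta_i$ uniformly from $[b_i,2b_i]$. Call a set $W$ *safe* if $\phi_i(W+i)\ge\theta_i$.
2. Let $W$ consist of the members of $Z$ with smaller phase than $i$ and the members of $Y$ with larger phase. If $W$ is unsafe, veto $i$ and stop this guard.
3. Process the agents $j\in Y\cup Z$ with larger phase than $i$, in order of phase. If $j\in Y$, remove $j$ from $W$. If $j\in Z$, add $j$ to $W$ when $W+j$ is safe, and veto $j$ otherwise.

Hire $i\in Z$ into $S$ if no guard vetoes her and $f(S+i)\le V/K$. Reject all other agents.

---

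Stage 1 uses at most an eighth of the remaining time. Let $U_k$ be the set of uncertified members of $C_k$ at the start of round $k$. Then
$$\Pr[i\in U_k]\le4^{1-k}.\tag{3}$$
So almost surely each agent is tested finitely often, and all of $C'$ is certified.

In Stage 2, each guard keeps its own set $W$ and runs whether or not its agent is hired. It only evaluates $f$ on agents who have arrived. Given Stage 1, the set $Z$ is a $p$-sample of $C'$, where $p=1/(2K)$.

Throughout this subsection we condition on the past at the time GUARD starts.

**Lemma 3.** *Let $G\subseteq N\setminus C$ be fixed and $g=\min\{f_G,V\}$. Then*
$$\mathbb E\,g(C')\ge\frac{g(C)}2-\frac{16D}KV\,c(C).$$

*Proof.* Condition on the history before round $k$. Toss the discarding coin for every member of $C_k$, ignoring it where the algorithm does not use it. Let $H\subseteq C_{k+1}$ be the set of members of $C_k\setminus R_k$ whose coin says to keep them. A discarded agent has $g_{R_k}(i)\le f_{R_k}(i)<2^{k+2}Db_i$. By submodularity,
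$$g(C_k)\le g(C_{k+1}\cup R_k)+2^{k+2}D\,b(U_k)\le g(C_{k+1})+g_H(R_k)+2^{k+2}D\,b(U_k).$$
Given $H\cup R_k$, each of its members lies in $R_k$ independently with probability $r_k/(r_k+(1-r_k)/4)\le4r_k$. By (1), $\mathbb E\,g_H(R_k)\le4r_k\,g(C)$. Now sum over $k$, using (3), $\sum_k4r_k=1/2$ and $\sum_k2^{k+2}4^{1-k}=16$. ∎

**Few vetoes.** A guard may face very many candidates. Nevertheless, its expected number of vetoes is at most a constant times the probability that a single random set dilutes its agent. Let $\nu_i$ be the number of vetoes cast by the guard of $i$, with $\nu_i=0$ if $i\notin Z$.

**Lemma 4.** *The set hired by GUARD is always feasible. Moreover, $\mathbb E\,\nu_i\le\frac2K\left(\frac{16}K\right)^D$ for every $i\in C$.*

*Proof.* Subsets of safe sets are safe. So if $i$ is hired, her guard's set $W$ is safe throughout, and at the end it contains $S-i$. Therefore $\phi_i(S)\ge\theta_i\ge c_iV/K\ge c_if(S)$.

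For the second claim we may assume $b_i>0$, since otherwise every set is safe. Write $h(A)=\phi_i(A+i)$. Condition on Stage 1, on all phases, on $\theta_i$, and on $i\in Z$. Let $U$ be the set of on-duty agents other than $i$. Each of them is in $Y$ or $Z$ by an independent fair coin. The guard's initial set $W_0$ is thus a uniformly random subset of $U$.

Just before $j$ is processed, $j\in W$ if and only if $j\in Y$. The update is therefore the following map on safe sets: toggle $j$ if the result is safe, and do nothing otherwise. This map is an involution, so it permutes the safe sets. By induction, at every step and for every safe $A\subseteq U$,
$$\Pr[W_0\text{ is safe and }W=A]=2^{-|U|}.$$
The guard vetoes $j$ exactly when $j\notin W$ and $W+j$ is unsafe. Its expected number of vetoes against other agents is hence at most
$$2^{-|U|}\sum_{A\subseteq U}\big|\{j\in A:\ h(A)<\theta_i\le h(A-j)\}\big|.$$

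Now average over $\theta_i$. A set $A$ with $h(A)\ge2b_i$ contributes nothing to the sum. By Lemma 1, any other set contributes at most
$$\sum_{j\in A}\frac{h(A-j)-h(A)}{b_i}\le\frac{h(A)}{b_i}<2.$$
The guard vetoes $i$ herself only if $h(W_0)<2b_i$. So the expected total is at most $3\Pr[h(W_0)<2b_i]$. Averaging over the phases, we obtain for $i\in C'$
$$\mathbb E[\nu_i\mid\text{Stage 1}]\le3p\,\Pr\big[h((C'-i)[p])<2b_i\big].\tag{4}$$

Next condition only on the history before round $k$, with $i\in U_k$. Put $A=C_k-i$ and $y=2^{k+2}Db_i$. Agent $i$ is certified in this round with probability at most $\Pr[f_{A[r_k]}(i)\ge y]$. Whatever happens afterwards, $C'-i\subseteq A$, so the right side of (4) is at most $3p\Pr[h(A[p])<2b_i]$.

Apply Lemma 2 with $T=2^kD$ and $m=KD/8$. Here $y/(2T)=2b_i$ and $2pm/T=r_k$, so the product of the two probabilities is at most $(16/K)^D$. Summing over $k$ with (3) gives $\mathbb E\,\nu_i\le3p\cdot\frac43\cdot(16/K)^D$. ∎

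**Lemma 5.** *Suppose that $f(i)\le V/(2K)$ for all $i\in C$. Fix $G\subseteq N\setminus C$, and let $\bar w_i=\max\{f_G(j):j\in C,\ \ell(j)\ge\ell(i)\}$. The set $S$ hired by GUARD satisfies*
$$8K\,\mathbb Ef(S)\ \ge\ \min\{f_G(C),V\}-\frac{32D}KV\,c(C)-16\Big(\frac{16}K\Big)^D\sum_{i\in C}\bar w_i.\tag{5}$$

*Proof.* Let $v=V/(2K)$ and $g=\min\{f_G,V\}$, and let $X$ be the set of vetoed agents. If the cap $V/K$ ever causes a rejection, then $f(S)\ge v$. Otherwise $S=Z\setminus X$. In both cases,
$$f(S)\ge\min\{v,g(Z)\}-\sum_{j\in X}f_G(j).$$
The guard of $i$ vetoes only agents in slots at least $\ell(i)$, so the sum is at most $\sum_i\nu_i\bar w_i$.

Given Stage 1, let $a_j\le v$ be prefix marginals of $g$ on $C'$. We have $\min\{v,g(Z)\}\ge v\big(1-\prod_{j\in Z}(1-a_j/v)\big)$. Since $p/v=1/V$ and $g(C')\le V$,
$$\mathbb E[\min\{v,g(Z)\}\mid\text{Stage 1}]\ge v\big(1-e^{-g(C')/V}\big)\ge\frac{g(C')}{4K}.$$
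Lemmas 3 and 4 now give (5). ∎

We call the three terms on the right of (5) the *value*, *cost* and *veto* terms.

### 4.2 The main result

**Seeding GUARD.** We first find a pool that is cheap and valuable. Draw a sample $N_0$ at rate $1/2$ and set $V=\mathrm{OPT}(N_0)/8$. If $V=0$, hire no one. Otherwise draw a second sample $Q$ at rate $1/2$ and consider the following process, starting from $G=C=\emptyset$.

> While $f(G)<V$ and some $j\notin N_0\cup G\cup C$ has $f_G(j)>Vc_j$, pick such a $j$ with the largest $f_G(j)$ and set $w_j=f_G(j)$. Add $j$ to $G$ if $j\in Q$, and to $C$ otherwise.

The evolution of $G$ depends only on the agents in $Q$. To decide whether a later arrival $j$ lies in $C$, and to compute $w_j$, it suffices to run the process on $Q+j$. So $C$ is a pool. By submodularity, the weights $w_j$ do not increase in the order of picking.

**Lemma 6.** *Suppose that $f(i)\le\mathrm{OPT}/(64K)$ for all $i$. With probability at least $1/2$, the sample $N_0$ is such that $V\ge\mathrm{OPT}/32$ and the following hold, with expectations over $Q$.*

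1. *$\mathbb E\,w(C)\le2V$ and $\mathbb E\,c(C)\le2$.*
2. *There are numbers $a_j\ge0$, depending on $Q$, with $\mathbb E\,a(C)=V/2$ and with the following property. If $A\subseteq C$, and all of $G'\subseteq G$ is picked before all of $A$, then $a(A)\le\min\{f_{G'}(A),V\}$.*

*Proof.* Take prefix marginals on an optimal set. The total of those that fall in $N_0$ has mean $\mathrm{OPT}/2$ and variance at most $\mathrm{OPT}^2/(256K)$. By Chebyshev's inequality, with probability at least $1/2$ both $\mathrm{OPT}(N_0)$ and $\mathrm{OPT}(N\setminus N_0)$ are at least $\mathrm{OPT}/4$. Fix such an $N_0$. Then $V\ge\mathrm{OPT}/32$ and $\mathrm{OPT}(N\setminus N_0)\ge2V$.

Reveal whether $j\in Q$ only after $j$ is picked. Each pick then goes to $G$ or $C$ by a fresh fair coin. Hence $\mathbb E\,w(C)=\mathbb E\,w(G)=\mathbb Ef(G)\le V+\max_if(i)\le2V$. Since $w_j>Vc_j$, the first claim follows.

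At the end, $f(G\cup C)\ge V$. This is clear if $f(G)\ge V$. Otherwise every unpicked agent outside $N_0$ has $f_G(j)\le Vc_j$, and so $2V\le\mathrm{OPT}(N\setminus N_0)\le f(G\cup C)+V$.

Let $a_j$ be the prefix marginals of $\min\{f,V\}$ on $G\cup C$, in the order of picking. They sum to $V$, and each is determined before its agent's coin is revealed. So $\mathbb E\,a(C)=V/2$. The bound on $a(A)$ follows from submodularity, because the predecessors of each $j\in A$ include $G'$ and the earlier members of $A$. ∎

**Large agents.** With probability $1/2$, our mechanisms run the classical secretary rule [10] on the values $f(i)$, declining an agent of value zero. This rule hires the best agent with probability at least $1/e$, and a single agent is always feasible. The ratio is thus $O(K)$ unless the hypothesis of Lemma 6 holds.

With the remaining probability, they seed and run GUARD. At the loss of a constant factor, we analyze this branch assuming the hypothesis of Lemma 6 and conditioning on a sample $N_0$ that satisfies its conclusion. In particular, $f(i)\le V/(2K)$ for all $i$. Feasibility does not depend on these assumptions.

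**The competitive ratio.** Either a small sample of $C$ leaves much of the value of $C$ uncovered, or that sample is itself a valuable and very cheap pool. The mechanism guesses which.

**Theorem 2.** *For monotone submodular utilities there is a fair online mechanism that is $O(\sqrt{\log n/\log\log n})$-competitive.*

*Proof.* Let $\kappa\ge3$ be the least integer with $\kappa^{\kappa^2}\ge n$, so that $\kappa=O(\sqrt{\log n/\log\log n})$. Put $K=1024\kappa$ and $\Delta=\kappa^\kappa$. After seeding, choose one of two options by a fair coin.

*Option A.* Draw a sample at rate $1/\kappa$, and let $R$ be its intersection with $C$. Run GUARD on $C\setminus R$ with $D=\kappa$. The slot of $i$ is the least $\ell\in\{1,\dots,\kappa\}$ with $f_R(i)>V\Delta^{-\ell}$, or $\kappa+1$ if there is none.

Apply Lemma 5 with $R$ as the fixed set. The value term is $\min\{f(C)-f(R),V\}$, and the expected cost term is at most $V/16$. The choice of slots gives $\bar w_i\le\Delta f_R(i)+V/n$. Given $C$, we have by (1)
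$$\mathbb E\sum_{i\in C\setminus R}f_R(i)=(\kappa-1)\,\mathbb E\sum_{i\in R}f_{R-i}(i)\le\kappa f(C).$$
The set $C$ can be split into at most $2c(C)+1$ sets of cost at most $1$, so $\mathbb Ef(C)\le5\,\mathrm{OPT}\le160V$. The expected veto term is therefore at most
$$16(64\kappa)^{-\kappa}\cdot161\kappa^{\kappa+1}V=2576\,\kappa\,64^{-\kappa}V\le V/32.$$

*Option B.* Use coin tosses to select a $(1/\kappa)$-sample $R$ of $C$. Run GUARD on the pool $R$ with $D=\kappa^2$ and all agents in slot $1$.

Apply Lemma 5 with the empty set as the fixed set. The value term is $\min\{f(R),V\}$. Since $\mathbb E\,c(R)\le2/\kappa$, the expected cost term is again at most $V/16$. The veto term is at most $16(64\kappa)^{-\kappa^2}nV\le V/32$.

The pair $(C,R)$ has the same distribution in both options. The two expected value terms thus sum to at least $\mathbb E\min\{f(C),V\}\ge\mathbb E\,a(C)=V/2$. Averaging over the options,
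$$8K\,\mathbb Ef(S)\ge\frac12\Big(\frac V2-\frac V8-\frac V{16}\Big)\ge\frac V8.$$
Hence $\mathbb Ef(S)=\Omega(\mathrm{OPT}/\kappa)$. ∎

**The lower bound.** We construct $L$ classes of agents, each of total value about $1$. Later classes consist of many more, and much smaller, agents. Once a buyer has hired a noticeable part of one class, hiring a noticeable part of an earlier class dilutes someone too much. She must therefore go through the classes one at a time, and she collects constant value in total.

The parameters are integers $d_1,\dots,d_L\ge2L$ and multiples $m_1,\dots,m_L$ of $L$ with
$$m_1\ge L^2\max_\ell d_\ell,\qquad m_\ell\ge d_\ell^{\,6d_\ell}\,m_{\ell-1}\quad(\ell\ge2).\tag{6}$$
Put $q_\ell=1/(L^3m_\ell)$. We take $L$ sufficiently large and divide time into $L$ equal *periods*. The mechanism may see the class and the arrival time of each agent.

The first lemma is the counting step. In it, $x_{\ell,t}$ stands for the value collected from class $\ell$ in period $t$.

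**Lemma 7.** *Let $x_{\ell,t}\in[0,2/L]$ for $1\le\ell,t\le L$. Suppose that there are no $\ell<\ell'$ and $t$ with both $\sum_{s\le t}x_{\ell',s}\ge1/L$ and $\sum_{s>t}x_{\ell,s}\ge1/L$. Then $\sum_{\ell,t}x_{\ell,t}\le6$.*

*Proof.* Let $\tau_\ell$ be the first $t$ with $\sum_{s\le t}x_{\ell,s}\ge1/L$, or $L$ if there is none. Let $\sigma_\ell=\min_{\ell'>\ell}\tau_{\ell'}$, with $\sigma_L=L$. In row $\ell$, the entries with $t\le\tau_\ell$ sum to at most $3/L$, and those with $t>\sigma_\ell$ sum to at most $1/L$. The remaining entries have $t\in(\tau_\ell,\sigma_\ell]$. These intervals are disjoint for different $\ell$, so together they contribute at most $L\cdot2/L$. ∎

Fix $\ell<\ell'$ and a bipartite graph between sets $Y$ and $A$. Say that $Y$ *can spare* $A$ if some $Z\subseteq Y$ of size $m_\ell/L$ contains fewer than $d_{\ell'}$ neighbors of each member of $A$.

**Lemma 8.** *Suppose that $|Y|\le2m_\ell$, that $|A|\ge m_{\ell'}/L$, and that edges are present independently with probability $q_\ell$. Then $Y$ can spare $A$ with probability at most $e^{-m_\ell}$.*

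*Proof.* Write $d=d_{\ell'}$ and fix $Z$. By (6), $Z$ contains $d$ disjoint groups, each of size at least $m_\ell/(2dL)$. A given member of $A$ has a neighbor in a given group with probability at least $1/(4dL^4)\ge d^{-5}$. So it has at least $d$ neighbors in $Z$ with probability at least $d^{-5d}$, independently of the other members. A union bound over $Z$ gives
$$4^{m_\ell}\exp\big(-d^{-5d}m_{\ell'}/L\big)\le4^{m_\ell}\exp\big(-d^{\,d}m_\ell/L\big)\le e^{-m_\ell}.\qquad∎$$

**Lemma 9.** *Assume (6), and let class $\ell$ consist of $m_\ell$ agents of cost $1/(d_\ell m_\ell)$. There is a distribution over weighted coverage functions, all with $\mathrm{OPT}=L$, on which every online mechanism has expected value at most $8$.*

*Proof.* Give each agent of class $\ell$ weight $1/m_\ell$. From each agent of class $\ell$, draw an arc to each agent of a later class, independently with probability $q_\ell$. Let $f(S)$ be the total weight of the agents reachable from $S$, including $S$ itself. The total cost is at most $1/2$, so $\mathrm{OPT}=L$.

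*Exceptional agents.* Call an agent $i$ of class $\ell$ *exposed* if she has an incoming arc, *heavy* if $f(i)>2/m_\ell$, and *ordinary* if she is neither. She is exposed with probability at most $1/L^2$. Downward induction on $\ell$ gives
$$\mathbb Ef(i)\le\frac1{m_\ell}+q_\ell\sum_{\ell'>\ell}m_{\ell'}\cdot\frac2{m_{\ell'}}\le\frac{1+2/L^2}{m_\ell}.$$
By Markov's inequality applied to $f(i)-1/m_\ell$, she is heavy with probability at most $2/L^2$. So the total weight $E$ of the agents who are not ordinary has expectation at most $3/L$.

Let $x_{\ell,t}$ be the weight of the ordinary agents of class $\ell$ hired in period $t$. Then $f(S)\le\sum_{\ell,t}x_{\ell,t}+E$.

*Unseen arcs.* Fix $\ell<\ell'$ and $t$. Let $Y$ be the set of unexposed agents of class $\ell$ who arrive after period $t$. Let $A$ be the set of non-heavy agents of class $\ell'$ hired by the end of period $t$.

Condition on the arrival times, the mechanism's coins, and the arcs leaving the classes before $\ell$. This determines $Y$. Condition further on all arcs that do not leave $Y$. No member of $Y$ is reachable from another agent, so this determines $f$ on subsets of $N\setminus Y$, and hence determines $A$. The arcs from $Y$ to $A$ still have their original distribution. By Lemma 8, the probability that $|A|\ge m_{\ell'}/L$ and $Y$ can spare $A$ is at most $e^{-m_\ell}$.

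Call the outcome *good* if this happens for no triple $(\ell,\ell',t)$ and no period contains more than $2m_\ell/L$ agents of any class $\ell$. By a Chernoff bound, the outcome fails to be good with probability at most $L^3e^{-m_1}+L^2e^{-m_1/(3L)}\le1/L$.

*The value of a good outcome.* Suppose that the outcome is good, that $S$ is feasible, and that $f(S)\ge2$. If the hypothesis of Lemma 7 failed, some non-heavy $i\in S$ of a class $\ell'$ would have arcs from $d_{\ell'}$ members of $S$. In any order, her marginal contribution is zero unless she precedes all of them. So
$$\phi_i(S)\le\frac{f(i)}{d_{\ell'}+1}<2c_i\le c_if(S),$$
contradicting feasibility. Lemma 7 thus gives value at most $6+E$ in every good outcome. The expected value is at most $6+3/L+L\cdot(1/L)\le8$. ∎

**Theorem 3.** *Every fair online mechanism has competitive ratio $\Omega(\sqrt{\log n/\log\log n})$ for weighted coverage functions.*

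*Proof.* In Lemma 9, take $d_\ell=2L$ and $m_\ell=(2L)^{12L\ell}$. These satisfy (6), and there are $\exp(O(L^2\log L))$ agents. Choose the largest $L$ for which there are at most $n$ agents. Pad the instance with agents who cover nothing and have the cost of class $L$. Padding affects neither the utility nor the other Shapley values. On some instance of the distribution, the mechanism has ratio at least $L/8$. ∎

Theorems 2 and 3 together prove Theorem 1.

## 5 Special cases

### 5.1 Large markets

In the instances of Theorem 3, every cost is at most $1/m_1$, which tends to zero as $n$ grows. Small costs therefore do not help.

**Theorem 4.** *Fix $\varepsilon>0$. For monotone submodular utilities and costs of at most an $\varepsilon$ fraction of the budget, the optimal competitive ratio of a fair online mechanism is $\Theta(\sqrt{\log n/\log\log n})$.*

### 5.2 Uniform costs

When costs are equal, an agent who is $t$ times more valuable tolerates $t$ times more dilution. Her guard then casts exponentially fewer vetoes, so she can be hired alongside exponentially larger agents. Let $t_0=1$ and $t_{h+1}=2^{t_h}$, and let $\log^*n$ be the least $h$ with $t_h\ge n$.

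**Lemma 10.** *For monotone submodular utilities and uniform costs, there is an $O(\log^*n)$-competitive fair online mechanism.*

*Proof.* Let $\gamma$ be the common cost. We may assume $\gamma\ge1/n$: raising a smaller cost to $1/n$ leaves $\mathrm{OPT}$ unchanged and only makes feasibility harder.

Set $K=2^{13}$. Treat large agents and seed GUARD as in Section 4.2. Every $j\in C$ has $1<w_j/(V\gamma)\le n$, so $C$ is partitioned by the pools
$$P_h=\{j\in C:\ t_hV\gamma\le w_j<t_{h+1}V\gamma\},\qquad0\le h\le\log^*n.$$
Choose $h$ uniformly at random, and run GUARD on $P_h$ with $D=t_h$ and all agents in slot $1$.

Apply Lemma 5 with the fixed set $G_h=\{j\in G:w_j\ge t_{h+1}V\gamma\}$. All of $G_h$ is picked before all of $P_h$, so the value term is at least $a(P_h)$ by Lemma 6. Since $t_hV\gamma|P_h|\le w(P_h)$, the cost term is at most $\frac{32}Kw(P_h)$.

For the veto term, let $j\in P_h$ and consider the first pick of weight less than $t_{h+1}V\gamma$. At that moment the greedy set was $G_h$, and $j$ was eligible to be picked. Hence $f_{G_h}(j)<t_{h+1}V\gamma$. The veto term is therefore at most
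$$16\Big(\frac{16}K\Big)^{t_h}2^{t_h}\,V\gamma|P_h|\le\frac{512}Kw(P_h).$$

As $544/K\le1/8$, the right side of (5) is at least $a(P_h)-w(P_h)/8$. Summed over $h$, this has expectation at least $V/2-V/4$. Thus $\mathbb Ef(S)\ge V/(32K(\log^*n+1))$. ∎

**Lemma 11.** *With uniform costs, every fair online mechanism has competitive ratio $\Omega(\log^*n)$, even for weighted coverage functions and a common cost that tends to zero.*

*Proof.* In Lemma 9, take $d_L=2L$, $d_{\ell-1}=d_\ell^{\,7d_\ell}$, and $m_\ell=d_1^4/d_\ell$. These numbers are powers of $2L$ and satisfy (6). Every agent has cost $d_1^{-4}$, and there are at most $d_1^4$ agents. Since $d^{7d}\le2^{2^d}$ for $d\ge8$, we have $\log^*(d_1^4)=O(L)$. Choose $L$ and pad the instance as in Theorem 3. ∎

**Theorem 5.** *For monotone submodular utilities and uniform costs, the optimal competitive ratio of a fair online mechanism is $\Theta(\log^*n)$.*

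## 6 Extension to known utility functions

The proof of Lemma 9 hides part of $f$ from the mechanism, but a buyer may well know her own utility function. We show that this does not improve the ratio in Theorem 1. Uncertainty about which agents will be affordable is enough.

**Theorem 6.** *For every sufficiently large $n$, there are a weighted coverage function on $n$ agents and independent cost distributions with the following property. Every fair online mechanism, even one that knows the function and the distributions in advance, has expected value $O(\sqrt{\log\log n/\log n})\cdot\mathbb E\,\mathrm{OPT}$.*

*Proof.* Use the parameters of Theorem 3, and write $d=2L$ and $M=m_L$. The universe has $L$ levels, and level $\ell$ has $m_\ell$ items of weight $1/m_\ell$. Each item has $M$ *owners*, and the owners of the items of level $\ell$ form class $\ell$. An agent of class $\ell$ covers her own item. She also covers each item of each later level independently with probability $q_\ell$. There are $\exp(O(L^2\log L))$ agents, and we choose $L$ and pad as before.

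*Choosing the function.* We claim that some outcome has the following two properties.

(a) Apart from her own item, each agent of class $\ell$ covers weight at most $1/(dm_\ell)$.

(b) Let $\ell<\ell'$, and let $A$ be any set of at least $m_{\ell'}/L$ items of level $\ell'$. Call a subset of class $\ell$ *bad* if it has size at most $2m_\ell$ and can spare $A$ in the covering graph. Then a $(1/M)$-sample of class $\ell$ is bad with probability at most $2/m_\ell$.

For (a), an agent of class $\ell$ covers on average $q_\ell m_{\ell'}\ge d^{6d}/L^3$ items of a later level $\ell'$. By Chernoff and union bounds, with probability tending to one no such count exceeds twice its mean. The extra weight is then at most $2Lq_\ell\le1/(dm_\ell)$.

For (b), fix $\ell,\ell',A$, and let $u$ be the probability in question, viewed as a function of $f$. Assign each agent of class $\ell$ independently and uniformly to one of $M$ parts, and let $J$ count the bad parts. Then $\mathbb E[J\mid f]=Mu$. Given the partition, the parts are bad independently, each with probability at most $e^{-m_\ell}$ by Lemma 8. Hence
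$$\mathbb E\,e^{m_\ell Mu}\le\mathbb E\,e^{m_\ell J}\le2^M,$$
and $\Pr[u>2/m_\ell]\le(2/e^2)^M$. There are at most $L^22^M$ choices of $(\ell,\ell',A)$, so (b) also holds with probability tending to one. Fix an $f$ with both properties.

*The costs.* Independently, each agent of class $\ell$ is *cheap* with probability $1/M$, in which case her cost is $1/(dm_\ell)$. Otherwise her cost is $1$. Choosing one cheap owner for each item that has one costs at most $1/2$. So $\mathbb E\,\mathrm{OPT}\ge(1-1/e)L$.

Ignoring the padding, all Shapley values are positive. A feasible set containing an agent of cost $1$ is thus a singleton, of value at most $1$. It remains to bound the value of feasible sets of cheap agents.

*The mechanism's value.* Fix $\ell<\ell'$ and $t$. Let $A$ be the set of items of level $\ell'$ with an owner hired by the end of period $t$. Condition on the arrival times, the mechanism's coins, and the costs revealed up to then. This determines $A$.

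The cheap agents of class $\ell$ who arrive later can be extended, using fresh coins, to a $(1/M)$-sample of the class. If $|A|\ge m_{\ell'}/L$, then by (b) and a Chernoff bound they can spare $A$ with probability at most $2/m_\ell+e^{-m_\ell/3}$. So with probability at least $1-1/L$, this happens for no triple, and no period contains more than $2m_\ell/L$ cheap agents of any class $\ell$. Assume this event.

Let $x_{\ell,t}$ be the weight of the items of level $\ell$ whose first hired owner is hired in period $t$. By (a), $f(S)\le\sum_{\ell,t}x_{\ell,t}+1$. If the hypothesis of Lemma 7 holds, then $f(S)\le7$. Otherwise, the item of some hired agent $i$ of a class $\ell'$ is covered by $d$ other hired agents. By (a),
$$\phi_i(S)\le\frac1{(d+1)m_{\ell'}}+\frac1{dm_{\ell'}}<2c_i,$$
and feasibility forces $f(S)<2$. The expected value is therefore at most $8$. ∎

## 7 Discussion and Open Questions

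For monotone submodular utilities in random order, Shapley fairness and irrevocable hiring each cost a constant factor, but their combination does not. The loss grows as $\sqrt{\log n/\log\log n}$ in general and as $\log^*n$ for uniform costs.

We leave three questions. Our guards evaluate Shapley values exactly, and we have not analyzed a polynomial-time version based on estimates. Our analysis also uses monotonicity, which the offline guarantee of [6] does not need. Finally, the offline guarantee extends to the nucleolus, whereas Lemmas 1 and 2 rely on the structure of the Shapley value. We do not know the price of nucleolus fairness for a buyer who cannot fire.
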